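# An Exchange Argument for Multi-Product Pricing under the Marginal Distribution Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Cheng, Natarajan and Teo showed that multi-product pricing under the Marginal Distribution Model is convex in market shares and solvable in polynomial time when the marginals satisfy two shape conditions, which hold for log-concave densities. We give a simpler proof. The setting is theirs: a common price sensitivity, no side constraints, and marginals that are continuous, strictly increasing on their supports and of finite mean.

The proof replaces inverse derivatives and a search for a Lagrange multiplier by one exchange of market share between two alternatives. With $N$ products and exact evaluation of quantiles, $O(N^2\log((1+m)/\varepsilon))$ operations give prices whose profit is within $\varepsilon$ of the optimum, where $m$ is the largest optimal markup. The same identity that bounds the lost profit also bounds the error in the price of each product sold. No smoothness, strict concavity or interior optimum is needed.

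## 1 Introduction

A firm that sells substitutable products must set their prices jointly, because each price moves the demand for all the others. The resulting profit function need not be quasi-concave in prices, even for the Multinomial Logit (MNL) model (see Hanson and Martin [7]). Yan et al. [19] identified a broad tractable class within the Marginal Distribution Model (MDM). Their Theorem 2 states that, under two shape conditions on the marginals, the problem is convex in market shares, optimal prices can be computed in polynomial time, and a closed formula converts optimal shares into optimal prices.

Convexity is immediate once the profit is written in shares. The work lies in the computational claim, for which there are two established approaches:

- The proof in [19] writes the first-order conditions, inverts the derivative of each term of the objective, and solves for the multiplier of the share constraint by line search. A complete version must deal with kinks, non-invertible derivatives, zero shares and an unbounded search interval. It must also count the steps and translate an error in the multiplier into an error in prices.

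- One can invoke a general algorithm, such as the ellipsoid method or the scaling algorithm of Hochbaum [8]. The proof then rests on the analysis of that algorithm, and approximate shares must still be translated into prices.

The complications in the first approach arise under the hypotheses of the theorem, as a small example shows.

**Example 1.** Consider one product whose valuation has distribution $F_1$, with
$$sF_1^{-1}(1-s)=\min\{2s(1-s),\,1-s\}.$$
This revenue curve is concave, as the theorem requires. Its derivative is undefined at $1/2$ and constant on $(1/2,1)$, so it has no inverse. Now let the outside option be uniform on $[0,1]$, with price sensitivity $1$ and unit cost $3$. The profit is maximized at share $0$, where its slope is $-1$, and the first-order equations have no solution.

These difficulties can be repaired one at a time. We avoid them by building an optimal share vector from below. Each round commits a fixed fraction of the unassigned market to one alternative, and a single exchange shows that the commitment is safe. Whatever remains is given to the outside option, and one identity then bounds both the lost profit and the price errors. The proof relies on no outside theorem beyond elementary analysis.

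Section 2 discusses earlier work. Section 3 sets up the model and states the theorem, together with its consequence for log-concave marginals. Section 4 describes the procedure. Proofs are in Appendix A, and Appendix B treats the MNL model.

## 2 Literature Review

We review the two lines of work from which the ingredients of the proof come.

### 2.1 Pricing with Choice Models

For one product, concavity of revenue in the quantity sold is the regularity condition of Myerson [13], in the form given by Bulow and Roberts [3]. Its equivalence to convexity of the reciprocal of the tail distribution is known (see McAfee and McMillan [11], Ewerhart [5], and Schweizer and Szech [16]). The log-concave case is surveyed by Bagnoli and Bergstrom [1]. We reprove these facts for completeness, using the perspective transformation (see Boyd and Vandenberghe [2]) in place of the second derivatives used in [19].

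For several products, Song and Xue [18] and Dong et al. [4] took market shares as the decision variables under MNL, and Li and Huh [10] did so under the Nested Logit model. The MDM was introduced by Natarajan et al. [14] and developed by Mishra et al. [12]. Its price formula, its formulation in shares and the theorem proved here are due to Yan et al. [19]. A revised version of their work appeared as [20]. Our comparisons and theorem numbers refer to [19].

### 2.2 Separable Resource Allocation

Maximizing a separable concave function on a simplex is a classical resource allocation problem. Frederickson and Johnson [6] solved the integer version by selection from sorted lists. Hochbaum [8] treated the integer and continuous versions by scaling and a proximity theorem. Shioura [17] minimized M-convex functions by shrinking a region that always contains a minimizer.

The closest antecedent of our procedure is the selection algorithm of Kaplan et al. [9, Section 4.2]. To select $k$ items from $n$ sorted lists, it cuts the lists into blocks of size about $k/(2n)$ and commits blocks that are certain to be selected. We use a continuous version that commits one block per round. It is slower than the best of these methods, but it needs no selection subroutine or proximity theorem. The idea of committing blocks belongs to this literature. Our contribution is the short proof of the pricing theorem that results from combining it with identity (10) below.

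## 3 Multi-Product Pricing with MDM

There are products $1,\dots,N$ with unit costs $w_j$, and an outside option $0$ with price $p_0=0$. Let $n=N+1$, let $\Delta$ be the unit simplex in $\mathbb R^n$, and let $\alpha>0$ be the price sensitivity. The valuation of alternative $j$, including its deterministic part, has marginal distribution $F_j$.

**Assumption (\*).** Each $F_j$ has a finite mean, is continuous, and is strictly increasing on its support, which is an interval.

These are the usual standing conditions of the model (see Ruan et al. [15, Assumption 1]). They make the consumer's objective finite and the demand unique.

Write $Q_j(s)=F_j^{-1}(1-s)$. This function is continuous and strictly decreasing on $(0,1)$. We extend it to $[0,1]$ by limits, which may be infinite. The *demand* $x(p)$ at prices $p$ is the maximizer over $y\in\Delta$ of the strictly concave function
$$U_p(y)=\sum_{j=0}^N\int_0^{y_j}\bigl(Q_j(s)-\alpha p_j\bigr)\,ds. \tag{1}$$
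A price of $+\infty$ withdraws a product from the market. The seller solves
$$\max_p\ \sum_{j\ge1:\ x_j(p)>0}(p_j-w_j)\,x_j(p). \tag{2}$$

### 3.1 Pricing Model

Following [19], associate with a share vector $x$ the prices
$$P_j(x)=\frac{Q_j(x_j)-Q_0(x_0)}{\alpha},\qquad j=1,\dots,N, \tag{3}$$
and define
$$R_0(s)=-\frac{(1-s)Q_0(s)}{\alpha},\qquad R_j(s)=\frac{sQ_j(s)}{\alpha}-w_js\quad(j\ge1). \tag{4}$$
We extend these functions to $[0,1]$ by limits. Finite means give $R_0(1)=0$ and $R_j(0)=0$ for $j\ge1$. At the opposite endpoint the value is finite or $-\infty$. The pricing problem in shares, formulation (16) of [19], is
$$\max_{x\in\Delta}\ \Pi(x),\qquad \Pi(x)=\sum_{j=0}^N R_j(x_j). \tag{5}$$
Since $1-x_0=\sum_{j\ge1}x_j$, we have
$$\Pi(x)=\sum_{j\ge1:\ x_j>0}x_j\bigl(P_j(x)-w_j\bigr). \tag{6}$$

Optimal prices are generally irrational, so polynomial time refers, as usual in convex optimization, to computation within a tolerance. We count arithmetic operations, comparisons and exact evaluations of the quantile functions $Q_j$.

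**Theorem 1** (Yan et al. [19, Theorem 2], with explicit bounds). *Suppose that Assumption (\*) and the following conditions hold:*

*C1. $sF_j^{-1}(1-s)$ is concave on $(0,1)$ for $j=1,\dots,N$.*

*C2. $sF_0^{-1}(s)$ is convex on $(0,1)$.*

*Then:*

*(a) Problem (5) is a convex optimization problem and attains a finite maximum $\Pi^*$.*

*(b) The optimal profit in (2) is $\Pi^*$. For every optimal solution $x^*$ of (5), the prices $p^*=P(x^*)$ attain it.*

*(c) Optimal prices are computable in polynomial time, in the following sense. After $t$ rounds of $O(n)$ operations each, the procedure in Table 1 returns prices $\hat p$ with demand $\hat x$ and profit $\Pi(\hat x)$. There is an optimal solution $x^*$, independent of $t$, with prices $p^*=P(x^*)$, such that*
$$\|\hat x-x^*\|_\infty\le r,\qquad \Pi^*-\Pi(\hat x)\le mr,\qquad 0\le \hat p_j-p_j^*\le\frac{2mr}{x_j^*}\ \text{ if } x_j^*\ge2r. \tag{7}$$
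*Here $r=(1-\frac1{2n})^t\le e^{-t/(2n)}$, and $m$ is the largest of $0$ and the markups $p_j^*-w_j$ of the products with $x_j^*>0$.*

Thus, for $0<\varepsilon<1$, the shares and the profit are within $\varepsilon$ of optimal after $\lceil 2n\ln((1+m)/\varepsilon)\rceil$ rounds. A further $\lceil 2n\ln(2/x_j^*)\rceil$ rounds bring the price of a sold product $j$ within $\varepsilon$ of $p_j^*$. A product with $x_j^*=0$ is never sold at the computed prices.

The next two results, also stated in [19], show how mild C1 and C2 are.

**Proposition 1.** *Under Assumption (\*), with convexity understood on the interior of the support:*

*(i) $sF_j^{-1}(1-s)$ is concave if and only if $1/(1-F_j)$ is convex.*

*(ii) $sF_0^{-1}(s)$ is convex if and only if $1/F_0$ is convex.*

**Corollary 1.** *Under Assumption (\*), C1 and C2 hold if $F_0$ and $1-F_1,\dots,1-F_N$ are log-concave. In particular, Theorem 1 applies whenever all the marginals have log-concave densities.*

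**Remark 1.** If costs are nonnegative, requiring $p\ge0$ in (2) does not change the optimal profit. Suppose a product sold at $x^*$ were priced below cost. Moving its share to the outside option would remove a negative term from (6) and raise all other prices, contradicting optimality. The price of an unsold product can be raised without changing the demand.

**Remark 2.** Atoms in the marginals cause only ties. With generalized inverses, C1 and C2 still make each $Q_j$ continuous on $(0,1)$, and the proof of Theorem 1 goes through with a weak inequality in (8). "Demand" then means one of the consumer's optimal choices, and ties in (2) are resolved in the seller's favor.

## 4 Price Optimization with MDM

The procedure maintains committed shares $\ell_0,\dots,\ell_N$ and the unassigned share $r=1-\sum_j\ell_j$. Write $e_j$ for the $j$th unit vector.

**Table 1: Share Commitment Procedure**

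> **Step 1.** Set $\ell=0$ and $r=1$.
>
> **Step 2.** Repeat $t$ times: put $\delta=r/(2n)$, and choose the first $j\in\{0,\dots,N\}$ that maximizes
> $$R_j(\ell_j+2\delta)-R_j(\ell_j+\delta).$$
> Increase $\ell_j$ by $\delta$ and decrease $r$ by $\delta$.
>
> **Step 3.** Set $\hat x=\ell+re_0$ and return $\hat p=P(\hat x)$.

Step 2 compares the alternatives on their *second* block of size $\delta$, but commits only the first. This offset is what makes the commitment safe. All points evaluated in Step 2 lie in $(0,1)$, so every comparison is between finite numbers.

The procedure does not need to know $m$. To fix the number of rounds in advance from the data alone, one can move the output slightly toward the uniform vector $u=(1/n,\dots,1/n)$. The following supplement is not used in the proof of Theorem 1.

**Proposition 2.** *Under the hypotheses of Theorem 1, let*
$$M_j=\int|v|\,dF_j(v),\qquad B=\max_{j\ge1}|w_j|+\frac1\alpha\sum_{j=0}^N M_j.$$
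*If $\theta=2nr\le1$, the prices $P((1-\theta)\hat x+\theta u)$ earn at least $\Pi^*-2n(2n+1)Br$.*

Hence $O(n^2\log(n(1+B)/\varepsilon))$ operations always suffice to come within $\varepsilon$ of the optimal profit.

## 5 Conclusion

Under conditions C1 and C2, the tractability of MDM pricing follows from two monotonicity properties. The increments of each $R_j$ are nonincreasing, which justifies every commitment of market share. The quantile functions $Q_j$ are decreasing, so giving the remainder to the outside option keeps every price at or above its optimal value. The same argument covers kinks, linear pieces and boundary optima. It does not address side constraints on prices or product-specific price sensitivities, which also lie outside the original theorem.

## Appendix A

### Theorem 1

**Proof: (a)** By C1 and C2, every $R_j$ is concave, and hence so is $\Pi$. It is a continuous map from the compact set $\Delta$ to $[-\infty,\infty)$ and is finite at positive vectors. It therefore attains a finite maximum.

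**(b)** Let $x$ be the demand at some prices $p$. If $x_j>0$, moving a small share from $j$ to $0$ cannot increase $U_p$, so $Q_j(x_j)-\alpha p_j\ge Q_0(x_0)$. That is, $p_j\le P_j(x)$. By (6), the prices $p$ earn at most $\Pi(x)\le\Pi^*$.

Conversely, let $\Pi(x)$ be finite and put $p=P(x)$. No price is $-\infty$, and only products with $x_j=0$ can be withdrawn. Take any other feasible $y$, and sum over the available alternatives. Since each $Q_j$ is strictly decreasing,
$$U_p(y)-U_p(x)<\sum_j\bigl(Q_j(x_j)-\alpha p_j\bigr)(y_j-x_j)=Q_0(x_0)\sum_j(y_j-x_j)=0. \tag{8}$$
So the prices $P(x)$ have demand $x$ and earn $\Pi(x)$. Taking $x=x^*$ proves (b).

**(c)** We claim that after every round *some optimal solution $x$ of (5) satisfies $x\ge\ell$.* This is clear at the start. Suppose it holds before a round that chooses $j$. If $x_j\ge\ell_j+\delta$, the same $x$ works afterwards.

Otherwise, the $n$ numbers $x_i-\ell_i$ sum to $2n\delta$, so some $k\ne j$ has $x_k\ge\ell_k+2\delta$. The increments $D_i(s)=R_i(s+\delta)-R_i(s)$ are nonincreasing by concavity. Together with the choice of $j$, this gives
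$$D_j(x_j)\ \ge\ D_j(\ell_j+\delta)\ \ge\ D_k(\ell_k+\delta)\ \ge\ D_k(x_k-\delta). \tag{9}$$
Moving $\delta$ from $x_k$ to $x_j$ gains the first quantity in (9) and loses the last. The resulting vector is therefore optimal, and it is at least $\ell+\delta e_j$. The claim follows.

Each round multiplies $r$ by $1-\frac1{2n}$, so $\ell$ increases to a limit $x^*\in\Delta$. By the claim, $\ell$ is always within $r$ of an optimal solution, so $x^*$ is optimal by continuity. Both $\hat x$ and $x^*$ are at least $\ell$ and exceed it by a total of $r$, which gives the first bound in (7).

Since $\hat x_0>0$, the value $\Pi(\hat x)$ is finite. By (8), the prices $\hat p$ have demand $\hat x$ and earn $\Pi(\hat x)$. Moreover, $\hat x_j=\ell_j\le x_j^*$ for $j\ge1$, and $\hat x_0\ge x_0^*$, so (3) gives $\hat p\ge p^*$. Applying (6) to $x^*$ and to $\hat x$ yields
$$\bigl(\Pi^*-\Pi(\hat x)\bigr)+\sum_{j\ge1:\ \ell_j>0}\ell_j(\hat p_j-p_j^*)=\sum_{j\ge1:\ x_j^*>0}(x_j^*-\ell_j)(p_j^*-w_j)\le mr. \tag{10}$$
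Every term on the left is nonnegative, so each is at most $mr$. Finally, $\ell_j\ge x_j^*-r\ge x_j^*/2$ when $x_j^*\ge2r$. This gives the other two bounds in (7). ∎

### Proposition 1

**Proof:** The function $H=1/(1-F_j)$ is an increasing bijection from the interior of the support onto $(1,\infty)$, and
$$sF_j^{-1}(1-s)=sH^{-1}(1/s).$$
An increasing bijection is convex exactly when its inverse is concave. The transformation $g(s)\mapsto s\,g(1/s)$ sends affine functions to affine functions and commutes with infima, so it preserves concavity. It is also its own inverse. This proves (i).

For (ii), apply (i) to the reflected distribution $G(v)=1-F_0(-v)$, for which $G^{-1}(1-s)=-F_0^{-1}(s)$ and $1-G(v)=F_0(-v)$. ∎

### Corollary 1

**Proof:** If $g$ is positive and log-concave, then $1/g=\exp(-\ln g)$ is convex. The first statement therefore follows from Proposition 1.

A log-concave density $f$ is positive and continuous on the interior of an interval and has exponentially bounded tails, so its distribution $F$ satisfies Assumption (\*). On that interior, $f(v+h)/f(v)$ is nonincreasing in $v$ for each $h\ge0$. Integrating over $h$ shows that $(1-F)/f$ is nonincreasing. Hence $-\ln(1-F)$ has a nondecreasing derivative, and $1-F$ is log-concave. Reflection gives the same conclusion for $F$. ∎

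### Proposition 2

**Proof:** Write
$$(1-\theta)\hat x+\theta u=(1-\theta)x^*+\theta z,\qquad z=u+\frac{1-\theta}{\theta}(\hat x-x^*).$$
The coordinates of $z$ sum to $1$ and, by (7), are at least $1/(2n)$. By concavity, the lost profit is at most $\theta(\Pi^*-\Pi(z))$.

Since $Q_j$ is decreasing and $\int_0^1|Q_j|=M_j$, we have
$$-\frac{M_j}{1-s}\le Q_j(s)\le\frac{M_j}{s}\qquad(0<s<1).$$
Substituting in (4) gives $\Pi^*\le B$ and $\Pi(z)\ge-2nB$. The loss is thus at most $\theta(2n+1)B$. ∎

## Appendix B

### Pricing with the Multinomial Logit Model

Take $F_j(v)=1-e^{-(v-v_j)}$ for $v\ge v_j$, with $v_0=0$. These marginals have log-concave densities, and $Q_j(s)=v_j-\ln s$. Formula (3) becomes the inverse MNL demand of [4, 18]:
$$P_j(x)=\frac{v_j-\ln x_j+\ln x_0}{\alpha}.$$
The functions compared in Table 1 are
$$R_0(s)=\frac{(1-s)\ln s}{\alpha},\qquad R_j(s)=\frac{s(v_j-\ln s)}{\alpha}-w_js\quad(j\ge1).$$
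Each has infinite slope at $0$, so the search interval for the multiplier given in [19] is unbounded even in this case. Step 2 evaluates these functions only inside $(0,1)$, and Theorem 1 applies without modification.
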